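\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\MSE}{\operatorname{MSE}}
\allowdisplaybreaks

\title{Perfect Balance Is Random:\\ The Optimal Design of Unequally Allocated Experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the unbiased design that minimizes the mean squared error of the difference-in-means estimator in a two-arm experiment under the population model. With equal arms this is the perfect balance design, which consists of one optimized allocation and its mirror image. Azriel, Krieger and Kapelner (2022) asked for its analogue with unequal arms. We solve this problem asymptotically for a fixed number of continuous covariates drawn at random. The optimal design turns out to be highly random, even when the arms differ by one subject. In fact, the imbalance of every unbiased design grows exponentially with its lack of randomness. We find the optimal imbalance with its exact constant, and the whole frontier between imbalance and randomness. With $N$ subjects and $p$ covariates, unbiasedness multiplies the best attainable imbalance by a factor of order $N^{2/p}$, whereas it costs nothing with equal arms. Unlike perfect balance, the optimal design matches the rate of the best block designs under the tail criterion, and its randomization distribution is asymptotically normal.\\~\\
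{\bf Keywords:} experimental design, optimal design, unequal randomization, balanced sampling, number partitioning
\end{abstract}

\section{Background}\label{sec:intro}

An experimenter has $N$ \emph{subjects}, each with $p$ \emph{covariates} known in advance, and must give a treatment to $n_T$ of them and a control to the other $n_C$. A choice of the treated subjects is an \emph{allocation}, and a probability distribution over allocations is a \emph{design}. The experimenter would like the arms to have similar covariates (low \emph{imbalance}). The experimenter would also like the design to be \emph{random} enough to protect against whatever was not measured.

These two wishes are usually held to conflict: whoever optimizes balance ends up with an essentially deterministic experiment. We show that among unbiased designs this conclusion depends on the two arms having exactly the same size. We first review the equal and unequal cases.

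\subsection{Equal Allocation}

When $n_T=n_C$, exchanging the arms turns an allocation into another one with the same imbalance. One can therefore find the best allocation and toss a single coin between it and its mirror image. This \emph{perfect balance} (PB) design is unbiased and has the least possible imbalance. Arguments for optimizing in this way go back at least to \citet{Harville1975}; see also \citet{Kasy2016} and \citet{Kallus2018}. Further randomization is then justified by a different objective, such as a minimax criterion \citep{Kallus2021} or the need to convince a skeptic \citep{Banerjee2020}.

Finding the best allocation is the number partitioning problem. For random covariates its value is exponentially small \citep{Karmarkar1986,Turner2020}. Any fixed number of the best solutions have asymptotically Poisson values and are nearly orthogonal \citep{Borgs2009}, and good solutions cannot lie close to one another \citep{Gamarnik2023}.

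\subsection{Unequal Allocation}

Unequal arms are common, for instance when the treatment is expensive. An allocation now has no mirror image. Unbiasedness requires that every subject be treated with probability exactly $n_T/N$, so the optimal design solves a linear program with $\binom{N}{n_T}$ variables. \citet[Sections 3.2 and 5]{Azriel2022} pose this problem and leave it open. In survey sampling the same program defines the most balanced design with given inclusion probabilities \citep{Deville2004,Hasler2026}.

Efficient designs that allow unequal probabilities are given by \citet{Harshaw2024} and \citet{Rao2025}. For bounded covariates they guarantee imbalance of constant order, which is exponentially larger than the optimum found below. To our knowledge, neither the asymptotic value of the linear program nor the randomness of its solution has been determined.

\subsection{The Randomness-Imbalance Tradeoff}

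\citet{Kapelner2021} and \citet{Azriel2022} judge a design by a high quantile of its mean squared error (MSE) over the unmeasured noise. This \emph{tail criterion} involves an imbalance term $\cB$ and a term $\cR$ that measures lack of randomness. The term $\cR$ is about $N$ for complete randomization, $2N$ for pairwise matching and $N^2$ for PB. They conclude that under equal allocation PB has a poor tail, and that some balance should be given up for randomness.

Under unequal allocation we prove the following.
\begin{enumerate}
\item[(I)] Balance forces randomness. Every unbiased design has $\cR\le CN\log(e+\cB/\min\cB)$. In particular, the most balanced design has $\cR$ of order $N$.
\item[(II)] The optimal imbalance has an explicit asymptotic formula. So does the least imbalance attainable under a given bound on $\cR/N$.
\item[(III)] For a constant factor in imbalance, the worst case MSE can be brought arbitrarily close to that of complete randomization.
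\item[(IV)] The most balanced design has the same tail rate as the best block designs, and a normal randomization distribution.
\end{enumerate}

The known results on number partitioning do not reach (II). An unbiased design must cancel $N-1$ linear forms, so it draws on more than $N$ of the best allocations at once. These are far from independent: they all lie exponentially close to one proper subspace, and $N$ of them together with their values can already determine the covariates \citep[see][Part II]{Borgs2009}. We show that the linear program nevertheless has the value that independent allocations would suggest.

Section~\ref{sec:setup} sets up the problem, Section~\ref{sec:methods} states the results and Section~\ref{sec:discussion} concludes. All proofs are in the Supplementary Material.

\section{Problem Setup}\label{sec:setup}

Let $\theta:=n_T/N$. Number the allocations $k=1,\dots,M$, where $M:=\binom{N}{n_T}$, and let $T_k$ be the treated set of allocation $k$. We work with the standardized allocation vectors
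\[
\xi_k:=\frac{\one_{T_k}-\theta\one}{\sqrt{\theta(1-\theta)}}\in\reals^N,
\qquad \one^\top\xi_k=0,\qquad |\xi_k|^2=N,
\]
where $|\cdot|$ is the Euclidean norm. From now on a \emph{design} is the law of a random allocation $\xi$ with $\E\xi=0$. Thus the arm sizes are fixed and each subject is treated with probability $\theta$, as in \citet{Azriel2022}. Write $\Sigma:=\E\xi\xi^\top$.

Let $Y_T$ and $Y_C$ be the vectors of potential outcomes, $\tau$ the sample average treatment effect and $\hat\tau$ the difference in means. Put $r:=2\theta$, $\tilde r:=2(1-\theta)$ and $Y_T/r+Y_C/\tilde r=\mu+Z$, where $\mu$ is determined by the covariates and $Z$ is noise. Then
\begin{equation}\label{eq:mse}
\hat\tau-\tau=\frac{\sqrt{r\tilde r}}{N}\,\xi^\top(\mu+Z),
\qquad
\MSE=\frac{r\tilde r}{N^2}(\mu+Z)^\top\Sigma(\mu+Z).
\end{equation}
So $\E\xi=0$ is exactly the condition for $\hat\tau$ to be unbiased for all outcomes. In the population model the $Z_i$ are independent with mean zero and variances $\rho_i$, and
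\[
\E_Z\MSE=\frac{r\tilde r}{N^2}\,\mu^\top\Sigma\mu+c_Z,\qquad c_Z:=\frac{r\tilde r}{N^2}\sum_i\rho_i .
\]
The noise floor $c_Z$ does not depend on the design.

Let $X$ be the $N\times p$ matrix whose rows are the covariate vectors $x_i$. The two quantities of interest are
\[
\cB:=\E|X^\top\xi|^2=\tr(X^\top\Sigma X),\qquad \cR:=\|\Sigma\|_F^2\in[N,N^2].
\]
Taking $p=1$ and $x_i=\mu_i$, minimizing $\cB$ is the mean MSE problem of \citet{Azriel2022}, for any response type. For general $p$ and $\mu=\beta_0\one+X\beta$, it is the same problem averaged over a prior with $\E\beta\beta^\top=I$. Other positive definite quadratic measures of imbalance are obtained by a linear change of the covariates.

We let $N\to\infty$ with $p$ fixed, under two assumptions.

\begin{assumption}\label{ass:unequal}
The arms are unequal: $\theta_0\le\theta<1/2$ for a constant $\theta_0>0$.
\end{assumption}

\begin{assumption}\label{ass:cov}
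The $x_i$ are independent draws from a fixed distribution on $\reals^p$ with a bounded density and finite moments of all orders. Its covariance matrix is $V$.
\end{assumption}

Assumption~\ref{ass:unequal} lets $\theta$ vary with $N$ and includes the case $n_C=n_T+1$. The design is chosen after $X$ is seen, and probability statements about designs refer to the draw of $X$. We write \emph{whp} for ``with probability tending to one''. Some condition like Assumption~\ref{ass:cov} is needed. If $\theta=1/3$ and the subjects split into three equal groups with identical covariate totals, then treating one group at random gives $\cB=0$ and $\cR=N^2/2$.

The natural unit of imbalance turns out to be the exponentially small number
\begin{equation}\label{eq:Delta}
\Delta_N:=2N(\det V)^{1/p}\left(\frac{\Gamma(1+p/2)\,N}{M}\right)^{2/p}.
\end{equation}
It is chosen so that about $N$ allocations have $|X^\top\xi_k|^2\le\Delta_N$.

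\section{Analyzing Designs}\label{sec:methods}

Assumptions~\ref{ass:unequal} and \ref{ass:cov} hold throughout this section. Unless stated otherwise, the positive constants $c$ and $C$ depend only on $\theta_0$ and the covariate distribution.

\subsection{Balance Forces Randomness}

Our first result concerns all designs at once. It is proven in Section~\ref{app:forced}.

\begin{theorem}\label{thm:forced}
With probability at least $1-Ce^{-cN}$, every design satisfies
\[
\cR\le CN\log\left(e+\cB/\Delta_N\right).
\]
\end{theorem}

The reason is that well balanced allocations are nearly orthogonal to one another, even in groups whose size is proportional to $N$. Nearly orthogonal vectors can average to zero only if the probability is spread over many of them. Under equal allocation this fails because of mirror images.

We will see that $\min\cB$ has order $\Delta_N$. A design supported on $L$ allocations has $\cR\ge N^2/L$, so its imbalance is at least $(e^{cN/L}-e)\Delta_N$. Hence the obvious analogue of PB for a 2:1 trial, which optimizes a split into three groups and treats one of them, is exponentially worse than the optimum.

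\subsection{The Mean MSE}

Let $g$ be standard normal, and let $\nu$ be Lebesgue measure on $\reals^p$ scaled so that the unit ball has mass one. For $s>0$ define
\[
I_m(s):=\int\E\big[(g+s(1-|y|^2))_+^m\big]\,d\nu(y),\qquad m=0,1,2,
\]
where $a_+^0$ is the indicator of $a>0$. The function $I_2$ is strictly convex and tends to infinity at $0$ and at $\infty$. Let $s_*$ be its minimizer, and set
\[
\sB_*:=I_2(s_*)^{-2/p},\qquad \sR_*:=1+(4s_*/p)^2 .
\]
These constants depend only on $p$.

\subsubsection{The Optimal Design}

\begin{theorem}\label{thm:opt}
\begin{enumerate}
\item[(i)] The minimum of $\cB/\Delta_N$ over all designs converges in probability to $\sB_*$.
\item[(ii)] Whp, every design attaining the minimum satisfies $(\sR_*-o(1))N\le\cR\le CN$.
\item[(iii)] The imbalance of the best single allocation is $\Delta_N(E_N/N)^{2/p}$, where $E_N$ converges in law to a standard exponential variable.
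\end{enumerate}
\end{theorem}

The proof is in Section~\ref{app:main}. For $p=1$, numerical integration gives $s_*\approx0.32$, $\sB_*\approx1.02$ and $\sR_*\approx2.6$. The solution of the problem of \citet{Azriel2022} therefore has
\[
\mu^\top\Sigma\mu=(\sB_*+o_P(1))\,\frac{\pi}{2}\operatorname{Var}(\mu_1)\,N^3\binom{N}{n_T}^{-2}.
\]

By (i) and (iii), unbiasedness costs a factor of order $N^{2/p}$ in imbalance. By (ii), an optimal design uses at least $cN$ allocations, while a vertex solution of the linear program uses at most $N$. Since $\cR=\E(\xi^\top\xi')^2$ for independent draws $\xi$ and $\xi'$, two draws from an optimal design have correlation of order $N^{-1/2}$, as under complete randomization.

\subsubsection{The Optimal Design for a Given Degree of Randomness}

A tradeoff between imbalance and randomness remains at the level of constants, and it can be computed. For $s\ge s_*$ let
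\[
\sR(s):=1+\left(\frac{I_0(s)}{I_1(s)}\right)^2,\qquad
\sB(s):=\frac{p\,I_2(s)}{4s\,I_1(s)}\left(\frac{I_2(s)}{I_0(s)^2}\right)^{2/p}.
\]
We have $\sR(s_*)=\sR_*$ and $\sB(s_*)=\sB_*$, and $\sR(s)\to1$ as $s\to\infty$.

\begin{theorem}\label{thm:frontier}
For every $s\ge s_*$, in probability,
\[
\min\{\cB/\Delta_N:\ \cR\le\sR(s)N\}\longrightarrow\sB(s).
\]
\end{theorem}

This is also proven in Section~\ref{app:main}. Together with Theorem~\ref{thm:opt}, it gives the least imbalance under every constraint $\cR\le\varrho N$ with $\varrho>1$. The limit is $\sB_*$ when $\varrho\ge\sR_*$, and it is $\sB(s)$ when $\varrho=\sR(s)$. Table~\ref{tab:frontier} shows the case $p=2$.

\begin{table}[ht]
\centering
\begin{tabular}{c|ccccc}
$s$ & $s_*\approx0.64$ & 1 & 2 & 4 & 8\\ \hline
$\sR(s)$ & 2.63 & 2.27 & 1.65 & 1.22 & 1.06\\
$\sB(s)$ & 0.80 & 0.82 & 1.08 & 2.36 & 7.67
\end{tabular}
\caption{The frontier for $p=2$. With $m_j:=\E(g+s)_+^j$, the formulas reduce to $\sR=1+4m_1^2/m_2^2$ and $\sB=m_3^2/(9m_1^2m_2)$.}
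\label{tab:frontier}
\end{table}

To see where the formulas come from, give allocation $k$ the scaled imbalance vector $y_k=X^\top\xi_k/\sqrt{\Delta_N}$. These points have intensity about $N\nu$. Suppose the $\xi_k$ were independent Gaussian vectors. The comparison theorem of \citet{Gordon1988} would then suggest replacing the constraint $\sum_ku_k\xi_k=0$ on the weights $u_k$ by $\sum_kg_ku_k\ge\sqrt N|u|$, with independent normal $g_k$. The best weights for this simpler problem are proportional to $(g_k+s-s'|y_k|^2)_+$ for constants $s$ and $s'$, which leads to the integrals $I_m$. This is only a guide. The proof constructs nearly optimal primal and dual solutions for the actual allocations.

\begin{remark}\label{rem:lp}
The designs built in the proof use only $O(N)$ of the best allocations. So for each $\eta>0$ there is a constant $K$ such that solving the linear program over the $KN$ best allocations gives, whp, an exactly unbiased design whose imbalance is within a factor $1+\eta$ of the optimum.
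\end{remark}

\subsection{The Worst Case MSE}

By Equation~\ref{eq:mse}, the worst MSE over outcome vectors of a given length is proportional to $\lambda_{\max}(\Sigma)$, the accidental bias of \citet{Efron1971}. It is $N/(N-1)$ for complete randomization and $N$ for PB. Section~\ref{app:repair} proves that a constant factor in imbalance buys nearly minimax protection.

\begin{theorem}\label{thm:worst}
For every fixed $U\ge C$, whp there is a design with
\[
\cB\le U^{2/p}\Delta_N\qquad\text{and}\qquad\lambda_{\max}(\Sigma)\le1+C/\sqrt U .
\]
\end{theorem}

\subsection{The MSE's Tail}

The tail criterion is the $q$th quantile of the MSE over $Z$. \citet{Azriel2022} analyze its approximation $Q_q:=\E_Z\MSE+c_q\sqrt{\operatorname{Var}_Z\MSE}$, where $c_q$ is a constant. They show that the best block designs have $Q_q/c_Z=1+O(N^{-1/2})$, while for PB the ratio does not tend to one. Indeed, under PB the variable $\MSE/c_Z$ is asymptotically $\chi^2_1$, so its 95th percentile is about $3.84$. The next result, proven in Section~\ref{app:tail}, shows that the analogue of PB has no such defect.

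\begin{theorem}\label{thm:tail}
Let $\mu=\beta_0\one+X\beta$ with $\beta$ fixed. Suppose that, given $X$, the $Z_i$ are independent and centered, with variances bounded below and fourth moments bounded above. Under any design that minimizes $\cB$:
\begin{enumerate}
\item[(i)] For fixed $q\in(0,1)$, both $Q_q$ and the exact $q$th quantile of the MSE equal $c_Z(1+O_P(N^{-1/2}))$.
\item[(ii)] The distribution of $(\hat\tau-\tau)/\sqrt{c_Z}$ over the design, given $X$ and $Z$, converges in probability to the standard normal distribution.
\end{enumerate}
\end{theorem}

Under PB the distribution in (ii) has two atoms, so randomization inference is not available.

\section{Discussion}\label{sec:discussion}

With equal arms, the mean MSE criterion recommends a nearly deterministic design, and the tail criterion is needed to argue for more randomness. With unequal arms, an experimenter who asks only for unbiasedness and the least mean MSE is already led to a design with $\cR$ of the smallest possible order. No adversary or aversion to risk is involved. The differences in imbalance that we compute are exponentially small, and we do not claim that they matter for precision in practice. Their effect on the form of the optimal design does matter, since it changes the MSE's tail at first order.

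Several questions remain. We show that $\sR_*$ is the least limiting value of $\cR/N$ among asymptotically optimal designs. For the exact minimizer we prove only that $\cR/N$ lies between $\sR_*-o(1)$ and a constant, although we expect convergence to $\sR_*$. We keep $p$ fixed and require a density, which excludes discrete covariates. Our results are asymptotic, and we have not run simulations to see how soon they take effect. Finally, Remark~\ref{rem:lp} reduces the problem to listing the best allocations, and no polynomial-time method is known for that.

\appendix
\pagebreak
\begin{center}{\Large Supplementary Material}\end{center}

\section{Technical Proofs}

We may assume that $\E x_i=0$ and that $N$ is large. Put
\[
y_k:=\frac{X^\top\xi_k}{\sqrt{\Delta_N}},\qquad \omega(y):=\log(e+|y|^2),\qquad \omega_k:=\omega(y_k),\qquad G_{kl}:=\frac{\xi_k^\top\xi_l}{N}.
\]
Let $\Xi$ be the matrix with columns $\xi_k$. For a set or tuple $J$ of allocations, let $\mathbf G_J:=(G_{kl})_{k,l\in J}$. For $D\subset\reals^p$ we write $k\in D$ to mean $y_k\in D$. We describe a design by $u_k:=N\,\Pb(\xi=\xi_k)$. A design is then a vector $u\ge0$ with $\sum_ku_k=N$ and $\Xi u=0$, and
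\[
\cB/\Delta_N=\frac1N\sum_ku_k|y_k|^2,\qquad \cR=\sum_{k,l}u_ku_lG_{kl}^2\ge|u|^2 .
\]

The symbols $\E_\xi$ and $\Pb_\xi$ refer to a tuple $J$ of $j$ independent uniform allocations. A uniform allocation satisfies $\E_\xi e^{v^\top\xi}\le e^{C|v|^2}$. To see this, split $v$ into positive and negative parts and use Cauchy--Schwarz and negative association.

Theorem 5.58 of \citet{Vershynin2012} concerns an $n\times j$ matrix with independent isotropic sub-Gaussian columns of length $\sqrt n$. It states that all singular values are within $C\sqrt j+t$ of $\sqrt n$ with probability at least $1-2e^{-ct^2}$. Applied in $\one^\perp$, it gives
\begin{equation}\label{eq:gram}
\Pb_\xi(\|\mathbf G_J-I\|>t)\le2e^{Cj-cNt^2},\qquad0<t\le1 .
\end{equation}

For $S\subset J$ with $|S|\ge2$, let $G_S:=\sum_i\prod_{k\in S}(\xi_{ki}/\sqrt N)$, so that $G_{\{k,l\}}=G_{kl}$. These variables are bounded. Conditioning on all but one allocation gives
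\begin{equation}\label{eq:GS}
\Pb_\xi(|G_S|>t)\le2e^{-cNt^2},
\end{equation}
where $c$ may depend on $|S|$.

\subsection{The Joint Density of Several Imbalances}

For a tuple $J$ of $j$ linearly independent allocations, write the density of $(y_k)_{k\in J}$ with respect to $\nu^j$ as $(N/M)^jF_J(y)$.

\begin{lemma}\label{lem:density}
\begin{enumerate}
\item[(i)] $F_J\le N^{Cj}$.
\item[(ii)] Fix $\eta>0$. If $\mathbf G_J\succeq\eta I$ and $j\le cN$, then
\[
F_J\le C^j\qquad\text{and}\qquad|F_J(y)-F_J(0)|\le C^j\big(\sqrt{\Delta_N}\,|y|+e^{-cN/j}\big).
\]
Here $c$ and $C$ may depend on $\eta$.
\item[(iii)] Fix $j$ and $m$. Whenever all $|G_S|\le N^{-1/3}$, the value $F_J(0)$ is within $O(N^{-m})$ of a polynomial in the $G_S$. This polynomial does not depend on $J$, and it has bounded degree and bounded coefficients. Its constant term tends to one. The coefficient of a monomial tends to zero if some $k$ belongs to an odd number of its factors. For $j=2$, the coefficient of $G_{12}^2$ tends to $p/2$.
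\end{enumerate}
\end{lemma}

\begin{proof}
(i) The matrix with columns $\one_{T_k}-\theta\one$ has a nonzero $j\times j$ minor. This is the determinant of an integer matrix minus $\theta\one\one^\top$, so it is a multiple of $1/N$. Condition on the covariates of the other $N-j$ subjects and change variables in the bounded density of the remaining ones.

(ii) Let $\varphi$ be the characteristic function of $x_i$. Since the density is bounded, $\varphi\in L^2$ and $|\varphi(v)|\le\exp(-c\min(|v|^2,1))$. Hence $\int|\varphi|^m\le Cm^{-p/2}$ for all real $m\ge2$.

Put $a_i:=(\xi_{ki})_{k\in J}/\sqrt N$. Then $\sum_ia_ia_i^\top=\mathbf G_J$ and $0<|a_i|^2\le Cj/N$. For a $p\times j$ matrix $t$ with columns $t_k$, let $\Phi(t):=\prod_i\varphi(ta_i)$. We claim that
\begin{equation}\label{eq:fourier}
\int_{|t|\ge T}|\Phi(t)|\,dt\le C^j\exp\big(-c\min(T^2,N/j)\big),\qquad T\ge0 .
\end{equation}
We have $\sum_i|ta_i|^2\ge\eta|t|^2$ and $|ta_i|^2\le Cj|t|^2/N$. Therefore $|\Phi(t)|^{1/2}\le\exp(-c\min(|t|^2,N/j))$, and it remains to show that $\int|\Phi|^{1/2}\le C^j$.

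Write $\mathbf G_J^{-1/2}a_i=\sqrt{w_i}\,e_i$ with $|e_i|=1$. Then $\sum_iw_ie_ie_i^\top=I$, $\sum_iw_i=j$ and $w_i\le1/4$. The geometric Brascamp--Lieb inequality \citep[see][]{Barthe1998} states that, for nonnegative functions $f_i$ on $\reals^p$,
\[
\int\prod_if_i(te_i)^{w_i}\,dt\le\prod_i\Big(\int f_i\Big)^{w_i}.
\]
Take $f_i(v)=|\varphi(\sqrt{w_i}\,v)|^{1/(2w_i)}$, whose integral is at most $C$. The change of variables $t\mapsto t\mathbf G_J^{-1/2}$ costs a factor of at most $\eta^{-jp/2}$. This proves Equation~\ref{eq:fourier}.

By Fourier inversion and Equation~\ref{eq:Delta},
\[
F_J(y)=\left(\frac{\det V}{(2\pi)^p}\right)^{j/2}\int\exp\Big(-\mathrm{i}\sqrt{\Delta_N/N}\sum_kt_k^\top y_k\Big)\Phi(t)\,dt .
\]
The two bounds follow from Equation~\ref{eq:fourier} with $T=0$ and with $T=\sqrt N$.

(iii) By Equation~\ref{eq:fourier}, we may restrict the integral to $|t|\le\log N$. Each coordinate of $a_i$ takes one of two values. On these $2^j$ points, $\log\varphi(ta)$ agrees with a multilinear polynomial $\sum_Sc_S(t)\prod_{k\in S}a^{(k)}$ in the coordinates $a^{(k)}$ of $a$.

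The coefficient $c_\emptyset$ is the mean of $\log\varphi(ta)$ when the coordinates are independent and centered. So $Nc_\emptyset(t)=-\frac12\sum_kt_k^\top Vt_k+o(1)$ uniformly. Each other $c_S$ is an average of divided differences, hence an average of the mixed derivative $\partial_S\log\varphi(ta)$ over points with $|a|=O(N^{-1/2})$. So $|c_S(t)|\le C|t|^{|S|}$, and $c_S(t)$ converges to the derivative of $\log\varphi$ at zero in the directions $t_k$, $k\in S$. This limit is linear in each of those directions.

Summing over $i$ removes the terms with $|S|=1$, so
\[
\Phi(t)=e^{Nc_\emptyset(t)}\exp\Big(\sum_{|S|\ge2}c_S(t)G_S\Big).
\]
The last sum is $O(N^{-1/4})$. Expand its exponential to order $4m$ and integrate. Up to factorials, each coefficient converges to the expectation of a product of the limiting multilinear forms, with the $t_k$ independent $N(0,V^{-1})$. This expectation vanishes if the product is odd in some $t_k$. For $G_{12}^2$ the limit is $\frac12\E(t_1^\top Vt_2)^2=p/2$.
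\end{proof}

\subsection{Balance Forces Randomness (Proof of Theorem~\ref{thm:forced})}\label{app:forced}

Call a set $J$ \emph{regular} if $\|\mathbf G_J-I\|\le\delta_0$, and \emph{light} if $\sum_{k\in J}\omega_k\le\delta N$. A light set has at most $\delta N$ elements.

\begin{lemma}\label{lem:rip}
There are constants $\delta_0\in(0,1/2)$ and $\delta>0$ such that, with probability at least $1-Ce^{-cN}$, every light set is regular.
\end{lemma}

\begin{proof}
Call $a\in\reals^j$ \emph{spread} if $1/2\le|a|\le2$ and $\max_k|a_k|\le3\delta_0$. Fix a spread $a$ and draw $j$ independent uniform allocations. Reveal the assignments of the first $\lfloor\theta N/2\rfloor$ subjects one subject at a time. At each step the $j$ new indicators are conditionally independent, with success probabilities in $[\theta_0/2,2/3]$.

By the Berry--Esseen theorem, the new entry of $\sum_ka_k\xi_k$ is within $\delta_0$ of one of the two values allowed in an allocation with conditional probability at most $C\delta_0$. Choose $\delta_0$ so that this is at most $1/4$. Azuma's inequality then gives a constant $\eta\in(0,1/2)$ such that $\sum_ka_k\xi_k$ is within $3\eta\sqrt N$ of some allocation with probability at most $e^{-cN}$.

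Let $\mathcal F$ be the family of sets $J$ of either of the following kinds:
\begin{enumerate}
\item[(a)] $J$ is regular, and for some spread $a$ the vector $\sum_{k\in J}a_k\xi_k$ is within $\eta\sqrt N$ of an allocation;
\item[(b)] $J$ is not regular, and $\mathbf G_J\succeq(\eta^2/10)I$.
\end{enumerate}
The family has at most $C^je^{-cN}M^j/j!$ sets of size $j$. For (a) this follows from the previous paragraph and an $\eta$-net of the spread vectors. For (b) it follows from Equation~\ref{eq:gram}.

By Lemma~\ref{lem:density}(ii) and Markov's inequality, a set in $\mathcal F$ of size $j\le\delta N$ is light with probability at most $e^{\lambda\delta N}(CNM^{-1}\int e^{-\lambda\omega}d\nu)^j$, for any $\lambda>0$. So the expected number of light sets in $\mathcal F$ is at most
\[
\exp\Big(-cN+\lambda\delta N+CN\int e^{-\lambda\omega}d\nu\Big).
\]
This is exponentially small if we take $\lambda$ large and then $\delta$ small.

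Next consider pairs. Since $\theta\ne1/2$, any two distinct allocations are linearly independent. \emph{This is the only place where the arms need to be unequal.} By Lemma~\ref{lem:density}(i) and Equation~\ref{eq:gram}, the expected number of light pairs that are not regular is at most $N^Ce^{p\delta N-cN}$. This too is exponentially small for small $\delta$.

Suppose that there is no such pair and no light set in $\mathcal F$. Suppose also that some light set is not regular, and let $J'\cup\{l\}$ be a minimal one. Then $J'$ is regular. Let $\sum_{k\in J'}a_k\xi_k$ be the projection of $\xi_l$ on the span of $J'$, and let $d\sqrt N$ be the length of the residual. We have
\[
a^\top\mathbf G_{J'}a=1-d^2,\qquad(\mathbf G_{J'}a)_k=G_{kl},\qquad|G_{kl}|\le\delta_0 .
\]
Hence $|a|^2\le2$ and $\max_k|a_k|\le3\delta_0$. If $d<\eta$, then $a$ is spread and $J'$ is of kind (a). If $d\ge\eta$, then for any coefficients $(v,v_l)$,
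\[
\frac1N\Big|\sum_{k\in J'}v_k\xi_k+v_l\xi_l\Big|^2\ge\frac12|v+v_la|^2+\eta^2v_l^2\ge\frac{\eta^2}{10}(|v|^2+v_l^2),
\]
so $J'\cup\{l\}$ is of kind (b). Both cases are contradictions.
\end{proof}

We now use the block decomposition of \citet{Candes2006}, in the weighted form of \citet{Rauhut2016}. Work on the event of Lemma~\ref{lem:rip}, and for $v\in\reals^M$ put $\|v\|_*:=\sum_k\sqrt{\omega_k}\,|v_k|$.

Sort the allocations with $\omega_k\le\delta N/2$ by decreasing $|v_k|/\sqrt{\omega_k}$. Cut the list into consecutive blocks whose total $\omega$ lies in $(\delta N/2,\delta N]$; the last block may be smaller. Let $v^{(1)},v^{(2)},\dots$ be the restrictions of $v$ to the blocks. On block $b+1$ we have $|v_k|/\sqrt{\omega_k}\le2\|v^{(b)}\|_*/(\delta N)$, so $|v^{(b+1)}|\le2\|v^{(b)}\|_*/\sqrt{\delta N}$.

Each remaining allocation forms a further block on its own, and satisfies $|v_k|\le\sqrt{2\omega_k/(\delta N)}\,|v_k|$. Thus all blocks are regular and $\sum_{b\ge2}|v^{(b)}|\le C\|v\|_*/\sqrt N$. It follows that
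\begin{equation}\label{eq:op}
|\Xi v|\le C\big(\sqrt N|v|+\|v\|_*\big).
\end{equation}

For a design $u$, the identity $\Xi u^{(1)}=-\sum_{b\ge2}\Xi u^{(b)}$ and regularity give $|u^{(1)}|\le2\sum_{b\ge2}|u^{(b)}|$. Regularity also gives $\|N^{-1}\sum_ku_k^{(b)}\xi_k\xi_k^\top\|_F\le2|u^{(b)}|$. Therefore
\[
\sqrt{\cR}\le2\sum_b|u^{(b)}|\le C\sqrt N\sum_k\frac{u_k}{N}\sqrt{\omega_k}\le C\sqrt{N\log(e+\cB/\Delta_N)},
\]
where the last step is Jensen's inequality. $\blacksquare$

\subsection{Polynomial Statistics of the Best Allocations}

Put $\bar F_J:=F_J(0)$ if $J$ is regular, and $\bar F_J:=0$ otherwise. For $j\le cN$ we have $\bar F_J\le C^j$. For fixed $j$, Lemma~\ref{lem:density}(iii) and Equation~\ref{eq:GS} give $\bar F_J\to1$ in $\Pb_\xi$-probability.

\begin{lemma}\label{lem:count}
Fix $L$ and let $j\le L\log N$. Let $\Psi(J,y)$ be bounded by one and vanish unless all $|y_k|\le N^L$. Then, summing over ordered $j$-tuples of distinct allocations,
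\[
\E\sum_J\Psi\big(J,(y_k)_{k\in J}\big)=N^j\,\E_\xi\Big[\bar F_J\int\Psi(J,y)\,d\nu^j(y)\Big]+O(e^{-\sqrt N}).
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:density}(ii), the regular tuples contribute the right side. Every tuple that contributes to the sum is light. So the other tuples contribute only outside the event of Lemma~\ref{lem:rip}. By Cauchy--Schwarz, their expected contribution is at most $Ce^{-cN}(\E K^{2j})^{1/2}$, where $K$ is the number of $k$ with $|y_k|\le N^L$.

A subspace of dimension $m$ contains at most $2^m$ allocations, since some $m$ coordinates determine its vectors \citep{Odlyzko1988}. So at most $2^{2j}M^m2^{2jm}$ tuples of length $2j$ have rank $m$. By Lemma~\ref{lem:density}(i), each is counted in $K^{2j}$ with probability at most $(N^C/M)^m$. Hence $\E K^{2j}\le\exp(C\log^2N)$, with $C$ depending on $L$.
\end{proof}

Let $\mathcal P:=\{k:|y_k|^2\le N\}$. Let $H$ be a connected multigraph on $\{1,\dots,j\}$, with loops allowed, and let $\phi_1,\dots,\phi_j$ be bounded $\nu$-integrable functions. Define
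\[
W_H:=\frac1N\sum_{k_1,\dots,k_j\in\mathcal P\text{ distinct}}\ \prod_v\phi_v(y_{k_v})\prod_{vw\in H}G_{k_vk_w}.
\]
For comparison, the \emph{Gaussian model} on a ball $D$ with $\nu(D)$ an integer has $N\nu(D)$ independent columns $\xi_k\sim N(0,I_N)$. Its $y_k$ are independent of the columns and of each other, and uniform on $D$.

Comparing such graph statistics is a standard route to universality \citep{Bayati2015,Wang2024}. What is particular here is the weight $\bar F_J$, which carries the dependence among the best allocations.

\begin{lemma}\label{lem:graph}
There is an integer $n(H)$ such that $W_H\to n(H)\prod_v\int\phi_v\,d\nu$ in probability. The same limit holds in the Gaussian model when the $\phi_v$ vanish outside $D$. For a single vertex $n(H)=1$, and for a single edge between two vertices $n(H)=0$.
\end{lemma}

\begin{proof}
The entries of an allocation satisfy $\xi_i^2=1+\gamma_0\xi_i$, where $\gamma_0=(1-2\theta)/\sqrt{\theta(1-\theta)}$. Let $m_s$ be the mean of a product of $s$ distinct entries of a uniform allocation. Multiplying that product by $\sum_i\xi_i=0$ gives
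\[
s(m_{s-1}+\gamma_0m_s)+(N-s)m_{s+1}=0 .
\]
Hence $m_s=O(N^{-\lceil s/2\rceil})$. Every power of $\xi_i$ is affine in $\xi_i$. So a product of powers of distinct entries has mean $O(N^{-\lceil s/2\rceil})$ if $s$ of the exponents equal one, and mean $1+o(1)$ if all exponents equal two.

For the moment allow $H$ to have $\kappa$ components. Consider $\E_\xi[\mathcal M\prod_{vw\in H}G_{vw}]$, where $\mathcal M$ is a monomial in the $G_S$. Each factor is a sum over one subject. Expand these sums and group the terms according to which subjects coincide.

Each group is described by a bipartite multigraph between the $j$ allocations and, say, $n$ subjects. Suppose it has $e$ distinct edges of total multiplicity $e_{\rm tot}$, and $s_v$ edges of multiplicity one at allocation $v$. Its contribution is $O(N^\chi)$, where
\[
\chi=n-\frac{e_{\rm tot}}2-\sum_v\lceil s_v/2\rceil\ \le\ n-e\ \le\ \kappa-j .
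\]
The second inequality holds because the bipartite graph has at most $\kappa$ components. Equality throughout requires that all multiplicities be at most two, that every $s_v$ be even, and that the graph be a forest with exactly $\kappa$ components.

Suppose that equality holds and that every allocation belongs to an even number of factors of $\mathcal M$. Every allocation has even total degree, and so it has even degree from the factors of $H$ alone. Every subject also has even degree from those factors. The edges used an odd number of times by $H$ thus form a subgraph of a forest with all degrees even, so there are none.

Each edge used by $H$ is therefore used twice by $H$ and not at all by $\mathcal M$. A factor of $\mathcal M$ would then join two allocations through new edges. This would create a cycle or merge two components, and both are excluded. Hence $\mathcal M=1$ and every edge is double. Let $n(H)$ be the number of such groups. Each contributes $(1+o(1))N^{\kappa-j}$, and $n(H)$ is multiplicative over the components of $H$.

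Now replace $\bar F_J$ by the polynomial of Lemma~\ref{lem:density}(iii) with $m=j$. By Equation~\ref{eq:GS}, the tuples where this is not allowed are negligible. The monomials excluded above have vanishing coefficients. We obtain
\[
N^{j-\kappa}\,\E_\xi\Big[\bar F_J\prod_{vw\in H}G_{vw}\Big]\to n(H).
\]
With Lemma~\ref{lem:count} this gives the limit of $\E W_H$. In $\E W_H^2$, disjoint pairs of tuples give the square of that limit. Overlapping pairs form connected graphs and carry an extra factor $1/N$. So the variance tends to zero.

The same count applies in the Gaussian model, where $\bar F_J$ is absent and an edge of multiplicity one makes the mean vanish.
\end{proof}

\begin{lemma}\label{lem:R}
For a fixed ball $D$, uniformly over vectors $u$ supported on $D$,
\[
\sum_{k,l}u_ku_lG_{kl}^2=(1+o_P(1))|u|^2+\frac1N\Big(\sum_ku_k\Big)^2 .
\]
\end{lemma}

\begin{proof}
Let $K_{kl}:=G_{kl}^2-1/N$ for distinct $k,l\in D$, and let $K_{kk}:=0$. It suffices to show that $\E\tr K^4\to0$. By Lemma~\ref{lem:count} and Equation~\ref{eq:GS}, the terms with at most three distinct indices contribute $O(N^3N^{-4})$. The others contribute
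\[
\nu(D)^4\,\E_\xi\big[\bar F_J(NG_{12}^2-1)(NG_{23}^2-1)(NG_{34}^2-1)(NG_{41}^2-1)\big]+o(1).
\]
Condition on $\xi_2$ and $\xi_4$, for which $G_{24}\to0$. By the central limit theorem for sampling without replacement, the four variables $\sqrt NG_{kl}$ converge jointly to independent standard normals. They have bounded moments, and $\bar F_J$ is bounded and tends to one. So the expectation tends to zero.
\end{proof}

\subsection{Restoring Exact Unbiasedness (Proof of Theorem~\ref{thm:worst})}\label{app:repair}

Lemma~\ref{lem:graph} cannot detect a few exceptional directions, and a single one could make the constraint $\Xi u=0$ infeasible among the best allocations. The next lemma shows that $\one$ and the columns of $X$ are the only exceptional directions. Let $\mathcal E$ be the orthogonal complement of their span, and let $\Pi$ be the projection on $\mathcal E$.

\begin{lemma}\label{lem:spectrum}
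Let $D$ be a fixed bounded Borel set with $U:=\nu(D)\ge C$. Whp, every unit vector $h\in\mathcal E$ satisfies
\[
\Big|\frac1N\sum_{k\in D}(h^\top\xi_k)^2-U\Big|\le C\sqrt U .
\]
The constant $C$ does not depend on $D$.
\end{lemma}

\begin{proof}
We compare $D$ with the much larger centered ball $Q$ with $\nu(Q)=N^3$. By the first two moments in Lemma~\ref{lem:count}, $Q$ holds $(1+o_P(1))N^4$ allocations.

\emph{Step 1: the large ball.} Let $\Pi_0$ be the projection on $\one^\perp$, and let
\[
S:=N^{-4}\sum_{k\in Q}\Big(\xi_k\xi_k^\top-\frac N{N-1}\Pi_0\Big).
\]
By Lemma~\ref{lem:count},
\[
\E\|S\|_F^2=N^2\,\E_\xi\Big[\bar F_J\Big(G_{12}^2-\frac1{N-1}\Big)\Big]+o(1).
\]
We have $\E_\xi G_{12}^2=1/(N-1)$ and $N^2\operatorname{Var}_\xi(G_{12}^2)\to2$. The moment bounds in the proof of Lemma~\ref{lem:graph} give
\[
\E_\xi G_{12}^3=N^{-3}\sum_{i,i',i''}\big(\E_\xi\,\xi_{1i}\xi_{1i'}\xi_{1i''}\big)^2=O(N^{-2}).
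\]
Insert the expansion of Lemma~\ref{lem:density}(iii). Only its quadratic term survives, so $\E\|S\|_F^2\to p$.

For unit vectors $h$ in the $p$-dimensional column space of $\Pi_0X$, the numbers $h^\top\xi_k$ with $k\in Q$ are exponentially small whp. So the block of $S$ on this space tends to $-I_p$ in probability. By Fatou's lemma this block accounts for the whole limit $p$, and hence $\E\|\Pi S\Pi\|_F^2\to0$. Thus, uniformly over unit $h\in\mathcal E$,
\begin{equation}\label{eq:big}
\frac1N\sum_{k\in Q}(h^\top\xi_k)^2=(1+o_P(1))N^3 .
\end{equation}

\emph{Step 2: a spectral radius.} This step and the next adapt the non-backtracking method \citep[see][]{Benaych2020}. Let $\epsilon:=U/N^3$ and $\alpha:=c_1/\sqrt U$, with $c_1$ a small constant. Put
\[
a(y):=\alpha\big(\epsilon-\one_D(y)\big),\qquad\text{so that}\quad\int_Qa\,d\nu=0 .
\]
Let $A$ be the diagonal matrix with entries $a_k:=a(y_k)$ for $k\in Q$, and let $H:=(G_{kl})_{k,l\in Q}-I$. With $\ell:=\lceil\log N\rceil$, set $P:=\|(AH)^\ell A\|_F^2$. This is a homogeneous polynomial of degree $2\ell+2$ in the $a_k$.

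Let $P_J$ be the sum of the monomials of $P$ whose set of variables is exactly $J$, and let $j=|J|$. It depends only on the allocations in $J$. By inclusion and exclusion over subsets of $J$, for all complex $a_k$ with $|a_k|\le\alpha$,
\[
|P_J|\le2^jj\,\alpha^{2\ell+2}\|\mathbf G_J-I\|^{2\ell}.
\]

Integration over $Q^j$ kills every monomial in which some variable has degree one. So $\int P_J\,d\nu^j=0$ if $j>\ell+1$. For a polynomial $\psi$ in one variable with $\psi(0)=0$, the Schwarz lemma gives
\[
\Big|\int_Q\psi(a(y))\,d\nu\Big|\le U|\psi(\alpha(\epsilon-1))|+N^3|\psi(\alpha\epsilon)|\le2U\sup_{|z|\le\alpha}|\psi(z)| .
\]
Apply this to each variable of $P_J$ in turn. For $j\le\ell+1$, Equation~\ref{eq:gram} gives $\E_\xi[\bar F_J\|\mathbf G_J-I\|^{2\ell}]\le C^j(C\ell/N)^\ell$. Since $|P_J|\le\exp(C\log^2N)$, the error in Lemma~\ref{lem:count} is negligible, and
\[
\E P\le\sum_{j\le\ell+1}\frac{(CUN)^j}{j!}\,\alpha^{2\ell+2}\Big(\frac{C\ell}N\Big)^\ell+N^{-10}\le N(Cc_1^2)^{\ell+1}+N^{-10}.
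\]
For $c_1$ small this is at most $2N^{-10}$. So whp $P\le N^{-9}$, and $\|(AH)^{\ell+1}\|\le\sqrt P\,\|H\|\le2N^{-1/2}<1$. Hence $AH$ has spectral radius less than one.

\emph{Step 3: conclusion.} Take $U$ large enough that $\alpha\le1/4$. For $t\in[-1,1]$,
\[
0\ne\det(I-tAH)=\det(I+tA)\,\det\Big(I_N-\frac1N\sum_{k\in Q}\frac{ta_k}{1+ta_k}\,\xi_k\xi_k^\top\Big).
\]
The last matrix is symmetric, never singular, and equal to $I_N$ at $t=0$. So it is positive definite at $t=\pm1$.

Now use $z/(1+z)\ge z-2z^2$ for $|z|\le1/2$, the bound $a_k^2\le\alpha^2(\epsilon^2+\one_D(y_k))$, and Equation~\ref{eq:big}. With $\sigma:=N^{-1}\sum_{k\in D}(h^\top\xi_k)^2$, we get
\[
\pm\alpha(U-\sigma)-2\alpha^2\sigma\le1+o_P(1).
\]
This gives $|\sigma-U|\le C\sqrt U$.
\end{proof}

\begin{lemma}\label{lem:repair}
There is a fixed bounded set $D_0$ such that the following holds whp. For every $\eta>0$ and every $u$ with $|\Xi u|+|\sum_ku_ky_k|\le\eta N$, there is a vector $u'$ supported on $D_0$ with $0\le u'_k\le C\eta$ and $\Xi(u+u')=0$.
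\end{lemma}

\begin{proof}
Let $D_0$ be the union of the $2^p$ cubes obtained from $[L,2L]^p$ by changing signs of coordinates, where $L$ is a large constant. Let $D$ be one of these cubes. Then $U=\nu(D)$ has order $L^p$, and $\omega\le C\log L$ on $D$.

Fix a unit vector $h\in\mathcal E$ and put $s_k:=h^\top\xi_k$ for $k\in D$. The $\lfloor cN/\log L\rfloor$ largest $|s_k|$ belong to a light set, so their squares sum to at most $2N$. The other $|s_k|$ are therefore at most $C\sqrt{\log L}$. By Lemma~\ref{lem:spectrum} their squares sum to at least $UN/2$. Hence
\[
\sum_{k\in D}|s_k|\ge cUN/\sqrt{\log L}.
\]
By Lemma~\ref{lem:graph}, $N^{-2}|\Xi\one_D|^2=N^{-1}\sum_{k,l\in D}G_{kl}\to U$. So $|\sum_ks_k|\le2\sqrt UN$. For $L$ large it follows that $\sum_k(s_k)_+\ge N$, for all such $h$ at once.

The left side is the support function of the convex set $\{\Pi\Xi v:0\le v\le\one_D\}$. This set therefore contains the ball of radius $N$ in $\mathcal E$. We use this fact twice.

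First, it lets us add to $u$ a nonnegative vector on one cube, with entries at most $\eta$, so that $\Pi\Xi u$ becomes zero. Afterwards $|\sum_ku_ky_k|\le C\eta N$.

Second, applied to $\one_D$, it gives for each cube a vector $v^D$ with $\one_D\le v^D\le C\one_D$ and $\Pi\Xi v^D=0$. Each coordinate of $\sum_kv_k^Dy_k$ has the sign of the cube and absolute value at least $N$. The convex hull of these $2^p$ points thus contains the ball of radius $N$ in $\reals^p$. Adding $C\eta$ times a suitable convex combination of the $v^D$ makes $\sum_ku_ky_k=0$ as well.

For the resulting vector $u$, the image $\Xi u$ is orthogonal to $\mathcal E$, to $\one$ and to the columns of $X$. So it is zero.
\end{proof}

To prove Theorem~\ref{thm:worst}, let $D\supset D_0$ be the centered ball with $\nu(D)=U$. By Lemma~\ref{lem:graph}, the vector $u=\one_D$ meets the condition of Lemma~\ref{lem:repair} with $\eta=2\sqrt U$. Scale $u+u'$ to a design. It is supported on $D$, so $\cB\le U^{2/p}\Delta_N$.

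The mass of $u+u'$ is at least $(U-o_P(1))N$. Apply Lemma~\ref{lem:spectrum} to $D$ and to $D_0$. For unit $h\in\mathcal E$ it gives
\[
\sum_k(u_k+u'_k)(h^\top\xi_k)^2\le(U+C\sqrt U)N .
\]
For $k\in D$, the component of $\xi_k$ outside $\mathcal E$ is exponentially small. Hence $\lambda_{\max}(\Sigma)\le1+C/\sqrt U$. $\blacksquare$

\subsection{The Optimum and the Frontier (Proofs of Theorems~\ref{thm:opt} and \ref{thm:frontier})}\label{app:main}

We construct approximate primal and dual solutions by approximate message passing, following the general strategy of \citet{Bolthausen2014} and \citet{Bayati2015}. For functions of $(z,y)\in\reals\times\reals^p$, write
\[
\langle f_1,f_2\rangle:=\int\E[f_1(g,y)f_2(g,y)]\,d\nu(y),\qquad\|f\|^2:=\langle f,f\rangle .
\]
Let $(g,g_q)$ be a pair of standard normals with correlation $q$, and put
\[
\psi_f(q):=\int\E[f(g,y)f(g_q,y)]\,d\nu(y).
\]

Call $f$ \emph{simple} if $\|f\|=1$ and $f$ is a polynomial in $z$ whose coefficients are continuous functions of $y$ on a closed centered ball and vanish outside it. For such $f$ put $\lambda_f:=\langle z,f\rangle$. Start from $h^{-1}:=0$ and $u_k^0:=\one\{|y_k|\le1\}$, and define, for $k\in\mathcal P$,
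\begin{equation}\label{eq:amp}
h^t:=-\frac1N\Xi u^t+\lambda_fh^{t-1},\qquad z_k^{t+1}:=\xi_k^\top h^t+u_k^t,\qquad u_k^{t+1}:=f(z_k^{t+1},y_k).
\end{equation}
Set $u^t_k:=0$ outside $\mathcal P$. Let $q_1:=\langle\one\{|y|\le1\},f\rangle$ and $q_{t+1}:=\psi_f(q_t)$.

\begin{lemma}\label{lem:se}
Fix $t\ge1$, a polynomial $P$ and a bounded $\nu$-integrable function $\phi$. In probability, $|h^{t-1}|\to1$, $|h^t|\to1$, $(h^{t-1})^\top h^t\to q_t$, and
\[
\frac1N\sum_{k\in\mathcal P}\phi(y_k)P(z_k^t,z_k^{t+1})\to\E P(g,g_{q_t})\int\phi\,d\nu .
\]
\end{lemma}

\begin{proof}
In the Gaussian model on a ball containing the supports of $u^0$, $f$ and $\phi$, these limits are the state evolution theorem for the recursion in Equation~\ref{eq:amp}. It is due to \citet{Bayati2011} for Lipschitz $f$. For polynomially bounded nonlinearities and test functions it is a case of \citet[Theorem 2.10]{Yang2020}, applied after cutting the Gaussian matrix into square blocks.

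Unrolling the recursion writes each statistic in the lemma as a fixed finite linear combination of statistics $W_H$. The combination is the same in both models. So Lemma~\ref{lem:graph} transfers the limits when $\phi$ has bounded support. The limit given by Lemma~\ref{lem:graph} is continuous in $\phi\in L^1(\nu)$, which gives the general case.
\end{proof}

By the method of moments, Lemma~\ref{lem:se} extends to test functions of $(z^t,z^{t+1},y)$ that are almost everywhere continuous, have polynomial growth in $z$, and have bounded support in $y$.

\subsubsection*{The target function}

Fix $s\ge s_*$ and write $I_m=I_m(s)$. From here on, constants may depend on $s$. Gaussian integration by parts in $g$, and ordinary integration by parts in $y$, give respectively
\begin{equation}\label{eq:ident}
I_2-I_0=\frac s2I_2'(s),\qquad\frac p4I_2=sI_1-(I_2-I_0).
\end{equation}
Put
\[
b:=\frac{I_2}{I_0},\qquad\gamma:=\Big(\frac{I_2}{I_0^2}\Big)^{2/p},\qquad\kappa(y):=s\Big(1-\frac{|y|^2}\gamma\Big),\qquad f_*(z,y):=\frac{(z+\kappa(y))_+}b .
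\]
By Equation~\ref{eq:ident}, $b\ge1$, with equality only at $s_*$. The same equation gives $\sR(s_*)=\sR_*$ and $\sB(s_*)=\gamma(s_*)=\sB_*$. Rescaling $y$ shows that
\[
\|f_*\|=1,\qquad\langle z,f_*\rangle=1,\qquad\|\partial_zf_*\|^2=1/b,\qquad m:=\langle1,f_*\rangle=I_1/I_0 .
\]
Also $\langle\kappa,f_*\rangle=\langle z+\kappa,f_*\rangle-1=b-1$. With Equation~\ref{eq:ident}, this yields
\begin{equation}\label{eq:values}
\sR(s)=1+\frac1{m^2},\qquad\sB(s)=\gamma\Big(1-\frac{b-1}{sm}\Big)=\frac{\langle|y|^2,f_*\rangle}m .
\end{equation}

By the Hermite expansion, $\psi_{f_*}$ is a probability generating function. It satisfies $\psi_{f_*}(0)>0$ and $\psi_{f_*}'(1)=1/b\le1$. So $\psi_{f_*}(q)>q$ on $[0,1)$, and the sequence $q_t$ defined by $f_*$ tends to one.

Fix a small $\eta>0$, and choose $T$ for which that sequence has $q_T>1-\eta^2$. Restrict $f_*$ to a large centered ball $D$ of radius at least $1/\eta$. Truncate its Hermite expansion in $z$ at a high degree, and normalize. For fixed $T$ the number $q_T$ is continuous in $f$. So we obtain a simple $f$ with
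\[
q_T>1-\eta^2,\qquad\|f-f_*\|\le\eta,\qquad\langle1+|y|^2,|f-f_*|\rangle\le\eta,\qquad|\lambda_f-1|\le\eta .
\]

Run Equation~\ref{eq:amp} with this $f$. Below, $C$ does not depend on $\eta$ and all statements hold whp. Since $\Xi u^T/N=\lambda_fh^{T-1}-h^T$, Lemma~\ref{lem:se} gives
\begin{equation}\label{eq:primal}
|\Xi u^T|\le C\eta N,\qquad|u^T|^2=(1+o_P(1))N .
\end{equation}

Put $e_k:=f_*(z_k^{T+1},y_k)-u_k^T$ for $k\in\mathcal P$, and $e_k:=0$ otherwise. Where $\kappa(y)<0$, we have $f_*(z,y)^2\le z^{2p+2}|\kappa(y)|^{-2p}$, and $|\kappa|^{-2p}$ is integrable at infinity. So Lemma~\ref{lem:se} also controls the contribution of large $|y_k|$ to $|e|^2$. We obtain
\begin{equation}\label{eq:e}
\frac{|e|^2}N\to\int\E\big[(f_*(g_{q_T},y)-f(g,y))^2\big]d\nu\le4\big(1-\psi_{f_*}(q_T)\big)+2\eta^2\le6\eta^2 .
\end{equation}

\subsubsection*{The upper bound}

Let $v:=(u^T)_+$. Since $f_*\ge0$, we have $|f_+-f|\le|f-f_*|$ and $|f_+-f_*|\le|f-f_*|$. By Lemma~\ref{lem:se}, $|v-u^T|\le C\eta\sqrt N$ and $\|v-u^T\|_*\le C\eta N$. Equations~\ref{eq:op} and \ref{eq:primal} then give $|\Xi v|\le C\eta N$.

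The function $f_*$ is even in $y$. So Lemma~\ref{lem:se} gives the following, each with error at most $C\eta$:
\[
\frac1N\sum_kv_ky_k\approx0,\qquad\frac1N\sum_kv_k\approx m,\qquad\frac{|v|^2}N\approx1,\qquad\frac1N\sum_kv_k|y_k|^2\approx\langle|y|^2,f_*\rangle .
\]
The correction from Lemma~\ref{lem:repair} changes these quantities by at most $C\eta$. Scale the corrected vector to a design. It is supported on the fixed set $D\cup D_0$, which holds $O(N)$ allocations. By Lemma~\ref{lem:R} and Equation~\ref{eq:values}, it satisfies
\begin{equation}\label{eq:upper}
|\cB/\Delta_N-\sB(s)|\le C\eta,\qquad|\cR/N-\sR(s)|\le C\eta .
\end{equation}

\subsubsection*{The lower bound}

We claim that every allocation satisfies
\[
\xi_k^\top h^T+\kappa(y_k)\le(b-1)u_k^T+be_k .
\]
For $k\in\mathcal P$, the left side equals $z_k^{T+1}+\kappa(y_k)-u_k^T$, which is at most $bf_*(z_k^{T+1},y_k)-u_k^T$. This is the right side. For $k\notin\mathcal P$, the right side is zero and the left side is at most $2\sqrt N+s(1-N/\gamma)<0$.

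Let $u$ be any design with $\cB/\Delta_N\le\gamma$, and let $u_D$ be its restriction to $D$. Theorem~\ref{thm:forced} gives $|u|\le C\sqrt N$. Multiply the claim by $u_k/N$ and sum over $k$. The terms with $h^T$ cancel because $\Xi u=0$. By Equations~\ref{eq:primal} and \ref{eq:e},
\[
s\Big(1-\frac{\cB}{\gamma\Delta_N}\Big)\le(b-1)\frac{|u_D|}{\sqrt N}+C\eta .
\]
The design puts probability at most $\gamma\eta^2$ outside $D$, and all terms in the sum defining $\cR$ are nonnegative. So Lemma~\ref{lem:R} gives $|u_D|^2/N\le\cR/N-1+C\eta^2$. Since $\eta$ is arbitrary, we have shown that
\begin{equation}\label{eq:lower}
\frac{\cB}{\Delta_N}\ge\gamma\Big(1-\frac{b-1}s\sqrt{\cR/N-1}\Big)-o_P(1),
\end{equation}
uniformly over all designs. For designs with $\cB/\Delta_N>\gamma$ this is immediate.

\subsubsection*{Conclusion}

If $\cR\le\sR(s)N$, then Equations~\ref{eq:lower} and \ref{eq:values} give $\cB/\Delta_N\ge\sB(s)-o_P(1)$.

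For the matching upper bound, note that $I_0\to1$ and $I_1\to\infty$ as $s\to\infty$. So there is an $s'$ with $\sR(s')<\sR(s)$. Mix the design of Equation~\ref{eq:upper} for $s$ with a small fixed proportion of the one for $s'$, taking $\eta$ much smaller than that proportion. Since $\cR$ is convex in the design, the mixture has $\cR\le\sR(s)N$. Since $\cB$ is linear, the mixture has $\cB/\Delta_N$ as close to $\sB(s)$ as we like. This proves Theorem~\ref{thm:frontier}.

At $s=s_*$ we have $b=1$. Equations~\ref{eq:upper} and \ref{eq:lower} then give Theorem~\ref{thm:opt}(i) and Remark~\ref{rem:lp}.

The upper bound in Theorem~\ref{thm:opt}(ii) follows from Theorem~\ref{thm:forced}. For the lower bound, apply Equation~\ref{eq:lower} to a minimizer, with $s>s_*$:
\[
\sqrt{\cR/N-1}\ge s\,\frac{1-\gamma(s_*)/\gamma(s)}{b(s)-1}-o_P(1).
\]
Let $s\downarrow s_*$. By convexity and Equation~\ref{eq:ident},
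\[
0\le I_2(s)-I_2(s_*)\le(s-s_*)I_2'(s)=o(b(s)-1).
\]
Since $\gamma=(b^2/I_2)^{2/p}$, the deterministic term in the bound tends to $4s_*/p$. This proves (ii).

Finally, fix $a>0$. By Lemma~\ref{lem:count}, the number of $k$ with $|y_k|^p\le a/N$ has $j$th factorial moment $a^j\E_\xi\bar F_J+o(1)$, which tends to $a^j$. That number is therefore asymptotically Poisson with mean $a$. This is the argument of \citet{Borgs2009}, and it proves (iii). $\blacksquare$

\subsection{The Tail and the Randomization Distribution (Proof of Theorem~\ref{thm:tail})}\label{app:tail}

Condition on $X$. By Theorem~\ref{thm:opt}, whp $\cR\le CN$ and $\mu^\top\Sigma\mu\le|\beta|^2\cB$ is exponentially small. Constants may now depend on the moment bounds for $Z$.

(i) The variable $(\mu+Z)^\top\Sigma(\mu+Z)$ has mean $\sum_i\rho_i+o(1)$, which has order $N$. Its linear part has variance at most $CN\mu^\top\Sigma\mu=o(1)$. Its quadratic part has variance
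\[
\sum_i\operatorname{Var}(Z_i^2)+2\sum_{i\ne i'}\rho_i\rho_{i'}\Sigma_{ii'}^2\le C\cR=O(N).
\]
This gives the claim for $Q_q$. Chebyshev's inequality gives it for the exact quantile.

(ii) We use the two-copy argument of \citet{Hoeffding1952}. Let $\xi$ and $\xi'$ be independent draws from the design. We have $\sum_i\rho_i\xi_i^2=\sum_i\rho_i+\gamma_0\rho^\top\xi$, and
\[
\E(\rho^\top\xi)^2\le\sqrt{\cR}\,|\rho|^2=o(N^2),\qquad\E\Big(\sum_i\rho_i\xi_i\xi_i'\Big)^2\le C\cR=o(N^2).
\]
Apply Lyapunov's theorem to $Z$, given $\xi$ and $\xi'$. The pair $(\xi^\top Z,\xi'^\top Z)/(\sum_i\rho_i)^{1/2}$ converges in law to two independent standard normals.

So at each point, the distribution function of $\xi^\top Z/(\sum_i\rho_i)^{1/2}$ given $Z$ has mean tending to the normal distribution function and variance tending to zero. The term $\xi^\top\mu$ is negligible, and Equation~\ref{eq:mse} completes the proof. $\blacksquare$

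\end{document}
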